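# Minimax analysis of stratified failure time data with missing failure indicators

Claude

*Autonomous unpublished manuscript*

**Abstract:** The average survival probability over $k$ strata of equal size is estimated from $n$ censored lifetimes. Each failure indicator is observed independently with a known probability $\rho=m/n$. The failure and censoring distributions are continuous and may differ between strata. When $m/k\to\ell_0\in(0,\infty)$ and $n/(k\log k)\to\infty$, the local asymptotic minimax risk at a law with a positive at-risk probability is shown to be $S^2(e^{\sigma^2/\ell_0}-1)/k$. Here $S^2\sigma^2/m$ is the leading term of the information bound for a homogeneous population. An adaptive product-limit estimator attains this risk. Global upper and lower bounds are then derived when the censoring survival probabilities are bounded away from zero. For $m\ge k$ and $n\ge k\log k$, they give the order of the minimax mean squared error as
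$$\frac1m+\Big(\frac{k}{n\log k}\Big)^2+\Big(\frac km\Big)^2\exp\big\{-(2\sqrt2+o(1))\sqrt{\log k\,\log\log k}\big\}.$$
Subjects with unknown status can therefore reduce the risk by a factor of order $\rho^{-2}$, compared with at most $\rho^{-1}$ in a single population. The last term shows where their usefulness ends.

## 1. Introduction

Consider $k\ge2$ strata of $s$ subjects each, and let $n=ks$. All subjects are independent. In stratum $j$, the failure time $T$ and the censoring time $C$ are independent with continuous distribution functions $F_j$ and $G_j$, the latter possibly defective. Put $X=T\wedge C$ and $\delta=1_{(T\le C)}$. The record of a subject consists of its stratum and $(X,\xi,\xi\delta)$. The $\xi$'s are independent Bernoulli variables with known mean $\rho\in(0,1]$, independent of everything else. This is Type I missingness in the terminology of Gijbels, Lin and Ying [4]. For a fixed $t>0$, we wish to estimate

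$$\theta=k^{-1}\sum_{j=1}^kS_j,\qquad S_j=1-F_j(t).\tag{1.1}$$

The expected number of known indicators is $m=n\rho$ overall and $\ell=s\rho$ per stratum.

We drop the index $j$ when discussing one stratum. Let $\Lambda$ and $\Lambda_G$ be the cumulative hazards of $T$ and $C$, and let $H(x)=P(X>x)$ and $p(x)=P(\delta=1\mid X=x)$. Since $d\Lambda=-p\,dH/H$ and $d\Lambda_G=-(1-p)\,dH/H$, a model can be specified through $H$ and $p$. For measurable $a:[0,t]\to[0,1]$, define

$$\sigma^2(a)=E\Big[\frac{\{\delta-a(X)\}^2}{H^2(X)}1_{(X\le t)}\Big],\qquad\sigma^2=\sigma^2(p)=\min_a\sigma^2(a).\tag{1.2}$$

The two applications described in [4] have natural stratified versions.

**Example 1.** (Type I missingness). Two-component series systems come from many production lots, and the lifetimes of the components are independent only within a lot. Every breakdown time is logged, but the budget allows the failed component to be identified in only a few systems per lot.

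**Example 2.** (Type II missingness). Deaths are registered in many districts, and the cause is established for a random fraction of them. Mortality from the disease of interest and from other causes both vary by district.

The case of one population is well understood. Lo [8] showed that nonparametric maximum likelihood can be inconsistent. The estimators of [4] recover information from subjects with $\xi=0$; see also [9]. Van der Laan and McKeague [14] constructed an efficient estimator of $S$, whose asymptotic variance in our notation is

$$n^{-1}S^2\{\sigma^2(0)+\rho^{-1}(1-\rho)\sigma^2\}.\tag{1.3}$$

For small $\rho$ this is approximately $S^2\sigma^2/m$. Related efficiency questions for Cox regression are studied in [6]. In a fixed population, the complete-case variance is $\rho^{-1}$ times the full-data variance, so the incomplete records can save at most a factor $\rho^{-1}$.

The closing section of [4] proposes stratification by institution, there in order to accommodate different missingness rates. We ask what can be achieved when the strata are numerous and have their own failure and censoring distributions. The closest result known to us is that of Zeng, Balakrishnan, Han and Kennedy [16]. They prove a lower bound of order $n^{-1}+\{k/(n\log n)\}^2$ for an average treatment effect with a $k$-level confounder and complete records. One term in our bounds is the survival counterpart of theirs. Our concern is how the risk depends on $\rho$.

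Polyanskiy and Wu [11] characterize minimax risks of separable functionals, up to constants, by a variational problem that must then be solved in each model. We use the method of moment matching and polynomial approximation [7, 15]. Estimation of a product from randomly erased binary variables also arises in population recovery [10].

Section 2 gives the exact local bound that replaces (1.3) when each stratum has a bounded expected number of known indicators, together with an estimator attaining it. Section 3 bounds the global minimax risk for all sample sizes and compares it with that of complete-case methods. Section 4 transfers the global result to Type II missingness. Section 5 discusses the assumptions.

## 2. Information bound under Type I missingness

Throughout this section we impose the following.

*Sampling condition.* As $k\to\infty$, $\ell\to\ell_0\in(0,\infty)$ and $s/\log k\to\infty$.

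Within a stratum, let $Y_i=\#\{l:X_l\ge X_i\}$ and $\hat H=s^{-1}\#\{i:X_i>t\}$. Inserting the augmented indicators of [12] into the product-limit formula gives

$$\hat S(a)=\prod_{X_i\le t}\Big[1-\frac{a(X_i)+\rho^{-1}\xi_i\{\delta_i-a(X_i)\}}{Y_i}\Big],\qquad\hat\theta(a)=k^{-1}\sum_j\hat S_j(a).\tag{2.1}$$

The choice $a=0$ yields the survival estimator corresponding to (3.3) of [4], with $\rho$ in place of its estimate.

**Theorem 2.1.** *Let $h_*>0$. Uniformly in $a$ and over all models with $\min_jH_j(t)\ge h_*$,*
$$kE\{\hat\theta(a)-\theta\}^2=k^{-1}\sum_jS_j^2\big\{e^{\sigma_j^2(a)/\ell_0}-1\big\}+o(1).$$

*Proof.* Let $\mathcal D$ denote the full data $(X_i,\delta_i)_{i\le s}$ of a stratum. Given $\mathcal D$, the factors in (2.1) are independent. Hence $E\{\hat S(a)\mid\mathcal D\}$ is the Kaplan–Meier estimator, whose bias lies between $0$ and $\{1-H(t)\}^s$ ([3], Section 3.2). The bias is thus $o(k^{-1/2})$. Moreover,
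$$V:=E\{\hat S^2(a)\mid\mathcal D\}=\prod_{X_i\le t}\Big[\Big(1-\frac{\delta_i}{Y_i}\Big)^2+\frac{(1-\rho)\{\delta_i-a(X_i)\}^2}{\rho Y_i^2}\Big].$$
We always have $V\le\prod_{y\ge1}(1+\rho^{-1}y^{-2})\le e^{\pi/\sqrt\rho}=e^{O(\sqrt s)}$, whereas $P(\hat H<h_*/2)\le e^{-sh_*/8}$. That event therefore contributes $o(1)$ to $EV$. On its complement $V$ is bounded, and
$$\log V=\frac1s\sum_{X_i\le t}\Big[-\frac{2\delta_i}{Y_i/s}+\frac{\{\delta_i-a(X_i)\}^2}{\ell\,(Y_i/s)^2}\Big]+O(s^{-1}).$$
The Dvoretzky–Kiefer–Wolfowitz inequality allows $Y_i/s$ to be replaced by $H(X_i)$. Chebyshev's inequality then gives $\log V=-2\Lambda(t)+\sigma^2(a)/\ell_0+o_p(1)$, with the required uniformity. Thus $\operatorname{Var}\hat S(a)=S^2\{e^{\sigma^2(a)/\ell_0}-1\}+o(1)$. Summing over the independent strata completes the proof. □

We next show that the exponential is unavoidable. Fix $(F,G)$ with $H(t)>0$, and let $S$, $p$ and $\sigma^2$ refer to this pair. Let $\mathcal N_\eta$ consist of the models in which the law of $(X,\delta)$ in every stratum is within total variation distance $\eta$ of its law under $(F,G)$.

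**Theorem 2.2.** *For every $\eta>0$,*
$$\liminf_{k\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal N_\eta}\ kE(\hat\theta-\theta)^2\ \ge\ S^2\big(e^{\sigma^2/\ell_0}-1\big),\tag{2.2}$$
*where the infimum is over all estimators, including those that use knowledge of $(F,G)$.*

**Remarks.** (1) The linear term of the exponential series in (2.2) corresponds to the homogeneous bound $S^2\sigma^2/m$. An arbitrarily small fixed amount of heterogeneity brings in all the other terms.

(2) The series is of the type found by Bhattacharyya [1] for unbiased estimators. Unbiasedness is not assumed here. It is effectively forced, because biases do not average out over strata.

*Proof of Theorem 2.2.* Assume $\sigma^2>0$. Keep $H$ fixed and, on $[0,t]$, replace $p$ by $p_u=p+up(1-p)/H$, where $0\le u\le H(t)/2$. The survival probability becomes $S_u=Se^{-u\sigma^2}$. The likelihood ratio of one stratum relative to $u=0$ is
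$$\mathcal L_u=\prod_{i=1}^s(1+u\psi_i),\qquad\psi_i=\xi_i\{\delta_i-p(X_i)\}1_{(X_i\le t)}/H(X_i).$$
Consequently $E_0\mathcal L_u\mathcal L_v=(1+uv\rho\sigma^2)^s\to e^{\ell_0\sigma^2uv}$.

Fix an integer $D\ge1$. Take $\gamma>0$ so small that models with all stratum parameters in $\{0,\gamma,\dots,D\gamma\}$ belong to $\mathcal N_\eta$. Let $\nu$ be the signed measure on these points such that
$$\int q\,d\nu=q(-1/\ell_0)-q(0)$$
for all polynomials $q$ of degree at most $D$. Its total mass is zero. As $\gamma\to0$, the divided differences in Newton's interpolation formula converge to Taylor coefficients, so
$$\int S_u\,d\nu(u)\to S\,T_D,\qquad\iint e^{\ell_0\sigma^2uv}d\nu(u)d\nu(v)\to T_D,\qquad T_D=\sum_{d=1}^D\frac{(\sigma^2/\ell_0)^d}{d!}.\tag{2.3}$$

Let $\pi$ put mass $1-\gamma$ at $0$ and $\gamma/D$ at each of the other points. For $|z|\le z_0$, with $z_0>0$ independent of $k$, the measure $\pi_z=\pi+z\nu$ is a probability with $\pi_z\{0\}\ge1-2\gamma$. Draw the stratum parameters independently from $\pi_z$. The mixed likelihood ratio of a stratum is at least $1-2\gamma$. Its Fisher information about $z$ is therefore at most
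$$I_k=(1-2\gamma)^{-1}\iint(1+uv\rho\sigma^2)^s\,d\nu(u)d\nu(v).$$
Give $z$ a fixed smooth prior density that vanishes at $\pm z_0$ and has finite Fisher information $J$. For the affine function $\vartheta(z)=\int S_u\,d\pi_z$, the van Trees inequality [5] gives
$$E\{\hat\theta-\vartheta(z)\}^2\ge\Big(\int S_u\,d\nu\Big)^2\Big/(kI_k+J).$$
Also $E\{\theta-\vartheta(z)\}^2\le2\gamma/k$. By Minkowski's inequality, the square root of the left side of (2.2) is at least
$$\Big|\int S_u\,d\nu\Big|\,\big(\lim_kI_k\big)^{-1/2}-(2\gamma)^{1/2}.$$
By (2.3), this tends to $S\,T_D^{1/2}$ as $\gamma\to0$. Now let $D\to\infty$. □

The bound can be attained without knowing $p$. Divide $[0,t]$ into $\lfloor k^{1/4}\rfloor$ equal intervals. On each interval, let $\hat a$ be the proportion of failures among the subjects with $\xi=1$ in the first $k_0=\lfloor k^{1/2}\rfloor$ strata, with $0/0=0$. Put
$$\hat\theta^*=k^{-1}\Big\{\sum_{j\le k_0}\hat S_j(0)+\sum_{j>k_0}\hat S_j(\hat a)\Big\}.$$

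**Corollary 1.** *For every continuous $(F,G)$ with $H(t)>0$,*
$$\lim_{\eta\downarrow0}\ \limsup_{k\to\infty}\ \sup_{\mathcal N_\eta}\ kE(\hat\theta^*-\theta)^2=S^2\big(e^{\sigma^2/\ell_0}-1\big).$$

*Proof.* For an interval $I$, let $P(I)$ and $P^1(I)$ be the probabilities of $\{X\in I\}$ and $\{X\in I,\delta=1\}$ under $(F,G)$. Let $\hat P(I)$ and $\hat P^1(I)$ be the corresponding counts of subjects with $\xi=1$ in the first $k_0$ strata, divided by $k_0\ell$. Since $\hat a\hat P=\hat P^1$ and $0\le\hat a\le1$,
$$E\sum_I|\hat aP-P^1|\le E\sum_I\big(|\hat P-P|+|\hat P^1-P^1|\big)\le2\{k^{1/4}/(k_0\ell)\}^{1/2}+4\eta.$$
The step function $P^1(I)/P(I)$ converges to $p$ in $L^1(P)$ on $[0,t]$. Hence $E\sigma^2(\hat a)-\sigma^2=O(\eta)+o(1)$.

On $\mathcal N_\eta$, both $S_j-S$ and $\sup_a|\sigma_j^2(a)-\sigma^2(a)|$ are $O(\eta)$, and $\sigma^2(a)$ is bounded in $a$. Apply Theorem 2.1 to the last $k-k_0$ strata, conditionally on $\hat a$. The first $k_0$ strata contribute an error with mean square $O(k_0/k^2)$. This proves the upper bound, and Theorem 2.2 gives the lower bound. □

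Table 1 evaluates these formulas in an exponential model.

**Table 1.** *Limits of $m\cdot\mathrm{MSE}/S^2$ for exponential $F$ and $G$ at $t=F^{-1}(0.5)$*

| Censoring | Quantity | $\ell_0\to\infty$ | $\ell_0=4$ | $\ell_0=1$ | $\ell_0=1/4$ |
|---|---|---|---|---|---|
| 20% | Lower bound | 0.22 | 0.23 | 0.25 | 0.35 |
| 20% | $\hat\theta(0)$ | 1.10 | 1.27 | 2.01 | 20.3 |
| 50% | Lower bound | 0.75 | 0.82 | 1.12 | 4.77 |
| 50% | $\hat\theta(0)$ | 1.50 | 1.82 | 3.48 | 100.6 |

## 3. Minimax risk under Type I missingness

We now drop the sampling condition and allow strata in which almost nobody survives to time $t$. Besides continuity, the only restriction on the distributions is the following.

*Positivity condition.* For a fixed $\varepsilon\in(0,1)$ and all $j$, $1-G_j(t)\ge\varepsilon$.

Let $R=\inf_{\hat\theta}\sup E(\hat\theta-\theta)^2$ over this class, and put $L=\log(1/\varepsilon)$. The letters $c$ and $M$ denote positive constants that depend only on $\varepsilon$ and may change from line to line. Define
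$$b=\frac1{s\min(s,\log k)},\qquad h_d=\frac1\ell\Big(\frac{d!}k\Big)^{1/d},\qquad\bar h_d=h_d\wedge1,\qquad r(x)=\max_{d\ge1}\frac{x^d\,\bar h_d}{d!},\tag{3.1}$$
and $h_0=0$. The sequence $h_d$ is increasing, and $\bar h_d\le(d/\ell)^{1/2}$.

Our estimator is based on the expansion
$$S=H(t)e^{\Lambda_G(t)}=\sum_{d\ge0}\mu_d,\qquad\mu_d=H(t)\Lambda_G^d(t)/d!.$$
Within a stratum, let $w_i=(1-\delta_i)/(Y_i-1)$ if $X_i\le t$ and $Y_i\ge2$, and $w_i=0$ otherwise. For a set $A$ of subjects with $X_i\le t$, put
$$w_A=\prod_{i\in A}w_i,\qquad\tilde w_A=\prod_{i\in A}\frac{\xi_iw_i}\rho,\qquad e_d=\sum_{|A|=d}w_A,\qquad\tilde e_d=\sum_{|A|=d}\tilde w_A.$$
The observable quantity $\hat H\tilde e_d$ estimates $\mu_d$. We retain it only in strata with $\hat H\ge h_d$.

A correction is needed for the bias that arises when the risk set is exhausted. Let $D$ be the largest integer with $D\le(s-1)/2$ and $\rho^{-D}\le k^{2/3}$. For $1\le d\le D$, set
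$$n_d=\Big\lfloor\frac{s-1}d\Big\rfloor,\qquad K=\min\Big(\Big\lfloor\frac{n_d}2\Big\rfloor,\Big\lceil\frac{\log k}{16d}\Big\rceil\Big),\qquad B=\Big\lfloor\frac{n_d}{2K}\Big\rfloor.$$
With $\mathsf T_K$ the Chebyshev polynomial of degree $K$, define
$$\Phi(y)=y^K\,\frac{1-\mathsf T_K(2y-1)}{2K^2(1-y)}=\sum_{l=K}^{2K-1}\varphi_ly^l,\qquad g_d(x)=1-\sum_l\varphi_l1_{(x>lB)}.$$
Arrange the $s$ subjects in a uniformly random order. Call a subject a *record holder* if its $X$ exceeds all earlier ones, and let $W_1,W_2,\dots$ be the gaps between the positions of successive record holders. When $\hat H>0$ and $|A|=d$, let $c_A$ be the expectation of $\prod_{q\le d}g_d(W_q)$ over the random order, given that the first $d$ record holders form the set $A$. It depends on the data only through ranks. Finally, put
$$\check S=\hat H\sum_{d\ge0}1_{(\hat H\ge h_d)}\tilde e_d+\hat H\sum_{d=1}^D\sum_{|A|=d}(c_A-1)\tilde w_A,\qquad\check\theta=k^{-1}\sum_j\check S_j,\tag{3.2}$$
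with $\check S=0$ if $\hat H=0$. The construction does not use $\varepsilon$.

**Theorem 3.1.** *For all $k\ge2$, $s\ge1$ and $\rho\in(0,1]$ with $m\ge1$,*
$$c\{m^{-1}+b^2+r^2(c)\}\ \le\ R\ \le\ \sup E(\check\theta-\theta)^2\ \le\ M\{m^{-1}+b^2+r^2(M)\}.$$

**Corollary 2.** *Let $k\to\infty$ with $m\ge1$, and put $\lambda_k=(\log k\,\log\log k)^{1/2}$.*

(i) *If $m\ge k$ and $n\ge k\log k$, then*
$$R\asymp\frac1m+\Big(\frac k{n\log k}\Big)^2+\Big(\frac km\Big)^2e^{-\{2\sqrt2+o(1)\}\lambda_k},\tag{3.3}$$
*where the $o(1)$ may differ in the upper and lower bounds.*

(ii) *If $\rho\ge e^{-\gamma\lambda_k}$ for a fixed $\gamma<\sqrt2$, then $R\asymp m^{-1}+b^2$ for large $k$, with constants depending only on $\varepsilon$.*

(iii) *$R\to0$ if and only if $s\to\infty$ and $\liminf\log m/\log k\ge1$.*

Let $R_{cc}$ be the minimax risk among all estimators that discard the subjects with $\xi=0$.

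**Theorem 3.2.** *Under the assumptions of Theorem 3.1,*
$$R_{cc}\ge c\big[m^{-1}+\{\max(\ell,\log k)\log k\}^{-2}\big].$$

**Remarks.** (1) Fix $\rho$ and suppose that $\rho^{-1}\log k\le s\le\rho k/(\log k)^2$. For large $k$, Corollary 2(ii) and Theorem 3.2 give $R_{cc}/R\ge c\rho^{-2}$, where $c$ does not depend on $\rho$. In this range the risk has the same order as if no indicator were missing.

(2) The benefit has a limit. For given $m\ge k$, increasing $n$ beyond $me^{\sqrt2\lambda_k}$ changes (3.3) by at most a factor $e^{o(\lambda_k)}$. If $m\le k^{1-\eta}$ for a fixed $\eta>0$, no number of incomplete records permits uniformly consistent estimation.

The proofs use three lemmas, which are given at the end of the section.

*Proof of the upper bound in Theorem 3.1.* Since the strata are independent, it suffices to show for one stratum that
$$|E\check S-S|\le M\{b+r(M)\},\qquad(\operatorname{Var}\check S)^{1/2}\le M\big[\ell^{-1/2}+k^{1/2}\{b+r(M)\}\big].\tag{3.4}$$
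If $H(t)=0$, then $S=0$ and $\check S=0$ almost surely. Assume therefore that $H(t)>0$.

Write $U_d=\hat H\sum_{|A|=d}c_Aw_A$. Then
$$E\check S-S=-\sum_{d\ge1}E\{\hat H1_{(\hat H<h_d)}e_d\}+\sum_{d=1}^D(EU_d-\mu_d)+\sum_{d>D}(E\hat He_d-\mu_d).$$
By Lemma 1(i), the first sum is at most $\sum_d\bar h_d(2L)^d/d!\le r(4L)$. By Lemma 2(ii), the second is at most $Mb$ in absolute value. By Lemma 2(i), the $d$th term of the third is at most $x_d/s$ in absolute value, where $x_d=dL^d/d!$. We claim that
$$x_d/s\le M2^{-d}\{b+r(M)\}\qquad(d>D).$$

If $\min(s,\log k)\le24d^3$, the claim follows from $1/s\le24d^3b$. Otherwise $s>2d$, so $d>D$ forces $\rho<k^{-2/(3d)}$. Also $k^{1/(6d)}\ge e^{4d^2}\ge(2d)!$. Hence
$$h_{2d}\ge k^{-1/(2d)}/(s\rho)\ge k^{1/(6d)}/s\ge(2d)!/s.$$
If $h_{2d}\le1$, this gives $1/s\le r(1)$, which suffices. If $h_{2d}>1$, then
$$2^dx_d/s\le s^{-2}+(2^dx_d)^2\le b+M^{2d}/(2d)!\le b+r(M).$$
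This proves the claim and the bias bound.

For the variance, write the first term of (3.2) as
$$\hat H\sum_{d\ge0}e_d-\sum_{d\ge1}\hat H1_{(\hat H<h_d)}e_d+\sum_{d\ge1}\hat H1_{(\hat H\ge h_d)}(\tilde e_d-e_d).\tag{3.5}$$
The first part has variance at most $M/s\le M/\ell$ by Lemma 1(iii). The second has $L^2$ norm at most $\sum_d\bar h_d\|e_d\|_2\le M\ell^{-1/2}$ by Lemma 1(i).

In the third part, only terms with $h_d\le1$ occur. By Lemma 1(i) and (ii), the $d$th has mean square at most
$$\sum_{q=1}^d\ \sup_{h_d\le h\le1}\{h^2(\ell h)^{-q}\}\,\frac{(2L)^{2d-q}}{q!\{(d-q)!\}^2}.$$
For $q=1$ the supremum is $1/\ell$. For $q\ge2$ it is at most $h_q^2(\ell h_q)^{-q}=k\bar h_q^2/q!$, because $h_q\le h_d\le1$. Take square roots term by term and sum first over $d\ge q$. The $L^2$ norm of the third part is then at most
$$e^{2L}\Big\{(2L/\ell)^{1/2}+k^{1/2}\sum_{q\ge2}(2L)^{q/2}\bar h_q/q!\Big\}\le M\{\ell^{-1/2}+k^{1/2}r(M)\}.$$

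It remains to treat the correction in (3.2). Given $\mathcal D$, the $L^2$ norm of $\tilde w_A$ is $\rho^{-d/2}w_A\le k^{1/3}w_A$ for $|A|=d\le D$. By Minkowski's inequality and Lemma 2(iii), the correction has $L^2$ norm at most
$$k^{1/3}\sum_{d\ge1}32d^2e^{2d}k^{1/8}s^{-1}\|e_d\|_2\le Mk^{11/24}/s\le Mk^{1/2}b.$$
This establishes (3.4). □

*Proof of the lower bounds in Theorems 3.1 and 3.2.* Divide $(0,t)$ into three consecutive intervals $I_1,I_2,I_3$, and let $I_4=(t,t+1)$. In the following families $X$ is uniform within each interval, and every exit in $I_1$, $I_3$ or $I_4$ is a failure.

*First family.* Fix $h\in(0,1]$. Give $I_1$, $I_2$ and $I_4$ the probabilities $1-h$, $h(1-\varepsilon)$ and $h\varepsilon$. Let an exit in $I_2$ be a censoring with probability $u\in[0,1]$. Then $\Lambda_G(t)=uL$, so the positivity condition holds, and $S_u=h\varepsilon e^{uL}$.

Take $h=1$, and let all strata share either $u=1/2$ or $u=1/2+1/(4\sqrt m)$. The Kullback–Leibler divergence of the second experiment from the first is at most $1/4$. The values of $\theta$ differ by at least $\varepsilon L/(4\sqrt m)$. The two-point bound gives
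$$R_{cc}\ge R\ge c/m.\tag{3.6}$$

Next fix $d\ge1$ and take $h=\bar h_d/4$. Lemma 3 applies with $\omega=2\rho h$, since $k(2\ell h)^d/d!\le2^{-d}$. Let $\pi_+$ and $\pi_-$ put mass $2^{1-d}\binom di$ at $i/d$, for even and odd $i$ respectively. Their moments of order below $d$ agree, and
$$\Delta=2^{1-d}h\varepsilon(e^{L/d}-1)^d\ge2h\varepsilon\{L/(2e)\}^d/d!.$$
The range of $S_u$ has length at most $h\le(d/\ell)^{1/2}$. Lemma 3 and (3.6) yield
$$\frac\varepsilon6\,\bar h_d\,\frac{\{L/(2e)\}^d}{d!}\le R^{1/2}+(d/m)^{1/2}\le M2^dR^{1/2}.$$
Maximizing over $d$ gives $r(L/(4e))\le MR^{1/2}$.

*Second family.* Let $0<\beta\le1/3$, $\alpha=\beta/(16d^2)$ and $\kappa=1-\varepsilon$. Give $I_2$, $I_3$ and $I_4$ the probabilities $\kappa\alpha$, $u\beta$ and $\alpha$, and give the rest to $I_1$. Let every exit in $I_2$ be a censoring. Then $1-G(t)\ge1/(1+\kappa)\ge\varepsilon$, and
$$S_u=\alpha+\kappa\alpha f(u),\qquad f(u)=(1+16d^2u)^{-1}.$$

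No polynomial of degree below $d$ approximates $f$ on $[0,1]$ with error less than $1/8$. Indeed, such a polynomial would be bounded by $2$, so Markov's polynomial inequality would bound its derivative by $4d^2$. It would then change by at most $1/4$ on $[0,1/(16d^2)]$, where $f$ changes by $1/2$. By the Hahn–Banach theorem, there are probabilities $\pi_\pm$ with equal moments of order below $d$ and $\Delta\ge\kappa\alpha/4$. The range of $S_u$ has length at most $\alpha$. Whenever Lemma 3 applies, the root risk is therefore at least $c\alpha$, provided that $k$ exceeds a constant $k_\varepsilon$.

Here we may take $\omega=2\beta$. If $s<\log k$, choose $d=s+1$ and $\beta=1/3$. Otherwise choose $d=\lceil\log k\rceil+1$ and $\beta=\min\{1/3,d/(2e^2s)\}$, so that $k(s\omega)^d/d!\le ke^{-d}<1/2$. In both cases $\alpha\ge cb$.

For complete-case estimators, replace each record with $\xi=0$ by a blank. Then $\omega=2\rho\beta$. Choosing $d=\lceil\log k\rceil+1$ and $\beta=\min\{1/3,d/(2e^2\ell)\}$ gives $\alpha\ge c/\{\max(\ell,\log k)\log k\}$.

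For $k\le k_\varepsilon$, both bounds obtained from the second family already follow from (3.6). □

*Proof of Corollary 2.* For fixed $x>0$, Stirling's formula gives
$$-\log(\ell\,x^dh_d/d!)=d^{-1}\log k+d\log d+O(d).$$
If $d\le(\log k)^{1/2}/\log\log k$, the right side is of larger order than $\lambda_k$. Otherwise $\log d\ge\{1/2-o(1)\}\log\log k$, and the arithmetic–geometric mean inequality bounds it below by $\{\sqrt2-o(1)\}\lambda_k$. Equality holds asymptotically at $d\sim(2\log k/\log\log k)^{1/2}$, where $\ell h_d\to0$. Thus
$$r(x)\le\ell^{-1}e^{-\{\sqrt2+o(1)\}\lambda_k},$$
with equality when $\ell\ge1$. This gives (i). It also gives (ii), since there $r(M)\le b$ for large $k$.

For (iii), note that $b\to0$ exactly when $s\to\infty$. Also, $r(x)\to0$ exactly when $h_d=(d!)^{1/d}k^{1-1/d}/m\to0$ for every fixed $d$. This is the stated condition on $m$, and it implies $m\to\infty$. □

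In Lemmas 1 and 2, we consider one stratum with $H(t)>0$ and $\Lambda_G(t)\le L$.

**Lemma 1.** (i) *$Ee_d\le(2L)^d/d!$ and $Ee_d^2\le M^d/d!$.*

(ii) *On $\{\hat H>0\}$,*
$$\operatorname{Var}(\tilde e_d\mid\mathcal D)\le\sum_{q=1}^d(\ell\hat H)^{-q}\frac{(2d-q)!}{q!\{(d-q)!\}^2}\,e_{2d-q}.$$

(iii) *$\operatorname{Var}(\hat H\sum_{d\ge0}e_d)\le M/s$.*

*Proof.* Let $Y(x)$ be the number at risk, and let $N^u$ and $N^c$ count failures and censorings. Let $e_d(x)$ be formed from the subjects with $X_i\le x$. Then
$$e_d(x)=\int_0^xe_{d-1}(y-)\frac{1_{(Y(y)\ge2)}}{Y(y)-1}\,dN^c(y).$$
The compensator of $N^c$ is $\int Y\,d\Lambda_G$, and $Y/(Y-1)\le2$ when $Y\ge2$. Induction gives $Ee_d(x)\le\{2\Lambda_G(x)\}^d/d!$.

A set of size $2d-q$ is the union of $(2d-q)!/[q!\{(d-q)!\}^2]$ ordered pairs $(A,A')$ of $d$-sets, and $w_Aw_{A'}=w_{A\cup A'}w_{A\cap A'}$. As $w_i\le1$,
$$Ee_d^2\le\sum_{q=0}^d\frac{(2L)^{2d-q}}{q!\{(d-q)!\}^2}\le\frac{(2L+4L^2)^d}{d!}.$$
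This proves (i). The same count proves (ii), because
$$\operatorname{Cov}(\tilde w_A,\tilde w_{A'}\mid\mathcal D)=w_Aw_{A'}(\rho^{-|A\cap A'|}-1)\quad\text{and}\quad w_i\le1/(s\hat H).$$

For (iii), let $\Gamma(x)=\prod_{X_i\le x}(1+w_i)$ and $Z(x)=s^{-1}Y(x+)\Gamma(x)$. Then $Z(0)=1$, $Z(t)=\hat H\sum_de_d$, and $\|\Gamma(t)\|_2\le M$ by (i). A censoring with $Y\ge2$ leaves $Z$ unchanged, and every other exit lowers it by $\Gamma(x-)/s$. Hence $0\le Z\le1$ and
$$Z(t)-S=-\frac1s\int_0^te^{\Lambda(x)-\Lambda(t)}\,\Gamma(x-)\big\{(dN^u-Y\,d\Lambda)+1_{(Y=1)}dN^c\big\}.$$
Since $\Gamma(x-)Y(x)\le s$, the martingale part has mean square at most $E\Gamma(t)/(2s)$. The other part is at most $\Gamma(t)/s$ in absolute value. □

**Lemma 2.** (i) *For $d\ge1$, $0\le\mu_d-E\hat He_d\le dL^d/(s\,d!)$.*

(ii) *For $1\le d\le D$, $|EU_d-\mu_d|\le256\,b\,d^3L^d/d!$.*

(iii) *For $1\le|A|=d\le D$, $\hat H|c_A-1|\le32d^2e^{2d}k^{1/8}/s$.*

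*Proof.* The argument combines Efron's redistribution to the right [2] with the classical distribution theory of records [13]. Extend the stratum to an infinite i.i.d. sequence, and define record holders and gaps in its natural order. Let $\Omega_d$ be the event that the first $d$ record holders are censored by time $t$ and the next has $X>t$. On $\Omega_d$, record values $x_1<\dots<x_d$ and gaps $v_1,\dots,v_d$ have probability element
$$H(t)\prod_{q=1}^dH(x_q)\{1-H(x_q)\}^{v_q-1}\,d\Lambda_G(x_q).\tag{3.7}$$
Thus $P(\Omega_d)=\mu_d$. Given the record values, the gaps are independent geometric variables with means $1/H(x_q)$.

Given the unordered sample of size $s$, its order is uniform. After any record holder, the subjects with larger $X$ occupy a uniform subset of the remaining positions. This subset is independent of their relative order, which alone determines who the later record holders are. The probability that the first $d$ record holders form $A$ and the next has $X>t$ is therefore $\hat H\prod_{i\in A}(Y_i-1)^{-1}$. Moreover, given $A$, the identity of that next holder is independent of $W_1,\dots,W_d$. With $\Omega_d'=\Omega_d\cap\{\sum_{q\le d}W_q<s\}$, we obtain
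$$E\hat He_d=P(\Omega_d'),\qquad EU_d=E\Big\{1_{\Omega_d'}\prod_{q\le d}g_d(W_q)\Big\}.\tag{3.8}$$
Markov's inequality gives $P(\Omega_d\setminus\Omega_d')\le\mu_dd/\{sH(t)\}$, which proves (i).

Now let $d\le D$. Since $n_d\ge\max\{2,s/(4d)\}$, we have
$$KB\ge s/(16d),\qquad K\ge\min(s,\log k)/(16d).$$
The substitution $2y-1=\cos\zeta$ shows that $\Phi(1)=1$ and $0\le\Phi(y)\le\min[1,y/\{K^2(1-y)\}]$ on $[0,1)$. In particular, $g_d=1$ on $[1,KB]$ and $g_d=0$ beyond $n_d$. For $W$ geometric with mean $1/h$, we have $Eg_d(W)=1-\Phi\{(1-h)^B\}$. Since $(1-h)^{-B}-1\ge Bh$,
$$h\,\Phi\{(1-h)^B\}\le1/(BK^2)\le256d^2b.\tag{3.9}$$
As $dn_d<s$, we may replace $\Omega_d'$ by $\Omega_d$ in the second identity of (3.8). By (3.7),
$$EU_d=\frac{H(t)}{d!}\Big(\Lambda_G(t)-\int_0^t\Phi\big[\{1-H(x)\}^B\big]\,d\Lambda_G(x)\Big)^d.$$
The mean value theorem, (3.9) and $H(t)\le H(x)$ give (ii).

The absolute coefficients of $\mathsf T_K(2y-1)$ sum to $\mathsf T_K(3)\le6^K$. Dividing $1-\mathsf T_K(2y-1)$ by $1-y$ replaces its coefficients by $K$ partial sums, so $\sum_l|\varphi_l|\le6^K$. Hence $|g_d|^d\le e^{2Kd}\le e^{2d}k^{1/8}$.

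At least $s\hat H$ subjects have a larger $X$ than every member of $A$. By the description of their positions above, given that the first $d$ record holders form $A$, each gap exceeds $KB$ with probability at most $(1-KB/s)^{s\hat H}$. Therefore
$$\hat H|c_A-1|\le2e^{2d}k^{1/8}\,d\,\hat He^{-KB\hat H}\le2e^{2d}k^{1/8}d/(KB),$$
which proves (iii). □

**Lemma 3.** *Let $(F_u,G_u)$, $u\in[0,1]$, satisfy the positivity condition. Suppose that the law of one record is $P_0+uQ$, where $|Q|$ has total mass at most $\omega$, and that $S_u$ ranges over an interval of length at most $v$. Let $\pi_\pm$ be probabilities on $[0,1]$ with equal moments of order below $d$, and put $\Delta=|\int S_u\,d(\pi_+-\pi_-)|$. If $d>s$ or $k(s\omega)^d/d!\le1/2$, then every estimator based on these records has maximum root mean squared error at least $\Delta/3-vk^{-1/2}$.*

*Proof.* The $d$th derivative of $(P_0+uQ)^{\otimes s}$ has norm at most $(s\omega)^d$ on $[0,1]$, and vanishes if $d>s$. By Taylor's theorem, the two mixed laws of one stratum are within total variation distance $(s\omega)^d/d!$, and coincide if $d>s$. Their $k$-fold products are therefore within distance $1/2$.

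The two-point bound gives $E_\pm(\hat\theta-\int S_u\,d\pi_\pm)^2\ge\Delta^2/8$ for at least one sign. Under either product prior, $\theta$ has mean $\int S_u\,d\pi_\pm$ and standard deviation at most $vk^{-1/2}$. Minkowski's inequality completes the proof. □

## 4. Minimax risk under Type II missingness

Suppose now that a subject has a failure time of interest $T^{(1)}$, a competing failure time $T^{(2)}$ and a possibly infinite censoring time $C$. Within each stratum, $T^{(1)}$ is independent of $(T^{(2)},C)$. Let $X$ be the minimum of the three times, let $\delta$ indicate a failure of either kind, and let $\phi=1_{(T^{(1)}\le T^{(2)})}$. As in Section 4 of [4], the record is $(X,\delta,\xi,\xi\phi\delta)$. Here $\xi$ is an independent Bernoulli variable with known mean $\tau$, generated artificially when $\delta=0$.

Assume that $T^{(1)}$ and $C'=T^{(2)}\wedge C$ have continuous distribution functions, and that $P(C'>t)\ge\varepsilon$ in each stratum. Let $R^\phi$ be the minimax risk for the average of $P(T^{(1)}>t)$ over the strata.

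**Theorem 4.1.** *$R^\phi$ equals the Type I risk $R$ with $\rho=\tau$. In particular, Theorem 3.1 and Corollary 2 hold with $m=n\tau$.*

*Proof.* The triple $(X,\xi,\xi\phi\delta)$ is a Type I record with failure time $T^{(1)}$ and censoring time $C'$, so $R^\phi\le R$. The submodel with $C=\infty$ is the Type I model with $T^{(2)}$ as censoring time, so $R^\phi\ge R$. □

## 5. Discussions

The stratum estimates in (2.1) and (3.2) may fall outside $[0,1]$, and this is necessary when $\ell$ is bounded. In the first family with $d=2$, the mixed laws of a stratum are within distance $2\ell^2h^2$, while $\Delta\ge ch$. Take $h$ to be a small multiple of $\min(1,\ell^{-2})$. It follows that any average of $[0,1]$-valued estimates, each computed from its own stratum, has maximum bias at least $c\min(1,\ell^{-2})$. This covers the stratumwise use of Lo's estimator, (3.1) of [4]. Only the final average should be truncated.

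The discussion in [4] separates two assumptions: that the $\xi$'s are independent of the data, and that they are i.i.d. The second matters greatly here. Suppose that $H_j(t)\ge\varepsilon/4$ for all $j$, that $s/\log k\to\infty$, and that $m\le k^{1-\eta}$ is an integer. Under i.i.d. sampling, the first family with $h=1/4$ rules out uniform consistency. Suppose instead that we draw $m$ strata at random and ascertain each indicator in them with probability $1/s$. Every subject still has probability $\rho$ of being ascertained. Yet the proof of Theorem 2.1 with $\ell=1$ shows that the average of $\hat S(0)$ over the drawn strata, computed with $1/s$ in place of $\rho$, has risk $O(1/m)$. A small diagnostic budget should therefore be concentrated on a sample of the lots or districts.

Our results assume equal stratum sizes, a known common $\rho$ and a single time $t$. The lower bounds remain valid when $\rho$ is unknown, but the estimators use it. The bounds in Theorem 3.1 contain $r(c)$ and $r(M)$ with different constants. Where that term dominates in (3.3), we have determined the leading constant in its exponent, but not the risk up to a constant factor.

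## References

[1] Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* **8** 1–14.

[2] Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **4** 831–853.

[3] Fleming, T. R. and Harrington, D. P. (1991). *Counting Processes and Survival Analysis*. Wiley, New York.

[4] Gijbels, I., Lin, D. and Ying, Z. (2007). Non- and semi-parametric analysis of failure time data with missing failure indicators. *IMS Lecture Notes Monogr. Ser.* **54** 203–223. arXiv:0708.1058.

[5] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[6] Hait, S. (2026). Orthogonal validation-augmented Cox regression with internally validated failure indicators: cross-fitted estimation, risk-set linearization, and validation design. arXiv:2608.28839.

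[7] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

[8] Lo, S.-H. (1991). Estimating a survival function with incomplete cause-of-death data. *J. Multivariate Anal.* **39** 217–235.

[9] McKeague, I. W. and Subramanian, S. (1998). Product-limit estimators and Cox regression with missing censoring information. *Scand. J. Statist.* **25** 589–601.

[10] Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Proc. Conference on Learning Theory*.

[11] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[12] Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* **89** 846–866.

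[13] Shorrock, R. W. (1972). On record values and record times. *J. Appl. Probab.* **9** 316–326.

[14] van der Laan, M. J. and McKeague, I. W. (1998). Efficient estimation from right-censored data when failure indicators are missing at random. *Ann. Statist.* **26** 164–182.

[15] Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47** 857–883.

[16] Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
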